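# LOWER BOUNDS FOR TAIL INDEX ESTIMATION AT A FIXED DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax lower bounds for tail index estimators use distributions that change with the sample size $n$. For independent observations with second-order exponent $b$, we show that every estimator has root mean squared error at least of order $n^{-r}$, $r=b/(1+2b)$, at one fixed distribution. The bound holds for all $n$ except a prescribed proportion $p>0$ of each sufficiently late dyadic block. Its dependence on $p$ and on the second-order constant is sharp up to a factor depending on $b$. The best order that a fixed distribution can force for *all* large $n$ is $n^{-1-r}(\log n)^{r-1}$. Along a subsequence, a fixed distribution forces the exact local minimax constant. We also give fixed-distribution bounds for the tail constant and for quantiles of level $o(n^{-1/(1+2b)})$.

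**Key words.** lower bounds, heavy-tailed distribution, tail index, superefficiency

## 1. Introduction

Power laws are a standard model for large insurance claims and financial returns. Suppose that we observe $n$ independent copies of a positive random variable $X$ with

$$\mathbf P(X>x)=cx^{-\alpha}\bigl(1+O(x^{-b\alpha})\bigr)\qquad(x\to\infty).\tag{1}$$

Here $\alpha>0$ is the *tail index*, $c>0$ is the *tail constant*, and $b>0$ is fixed. Put $r=b/(1+2b)$.

Hall and Welsh [6] showed that $n^{-r}$ is the best uniform rate for estimating $\alpha$. Novak [8, Theorem 1] obtained a bound for the mean squared error (MSE). For each large $n$ he constructed two distributions of type (1), with parameters $(\alpha_i,c_i)$, such that every estimator satisfies

$$\max_{i\in\{0,1\}}\alpha_i^{r/b}c_i^{\,r}\,\mathbf E_i^{1/2}\Bigl(\frac{\widehat\alpha_n}{\alpha_i}-1\Bigr)^2\ge\frac{t_n}2\Bigl(\frac{8r}{ne}\Bigr)^r,\tag{2}$$

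with an explicit $t_n\to1$. The analogue for error probabilities is in [9].

Drees [5] reduced the local problem to a white noise model and derived close upper and lower minimax bounds under zero-one loss. Carpentier and Kim [4] and Boucheron and Thomas [2] found the loss in rate caused by not knowing $b$.

In all these results the unfavourable distribution depends on $n$. They therefore do not say how an estimator behaves as more data arrive from one source. Bounds at a fixed Pareto law are known for the length of confidence sets, but they assume uniform coverage (see [11]). In other problems, fixed-distribution bounds for infinitely many $n$ were studied by Antos and Lugosi [1] and by Brown, Low, and Zhao [3]. Such bounds are not automatic: by [3], every point of a nonparametric model can be a point of superefficiency.

We prove that a bound of the form (2) holds at a single distribution, for an arbitrarily large proportion $1-p<1$ of the sample sizes in every late dyadic block (Theorem 1). No condition is imposed on the estimator. The exceptional sample sizes cannot be removed, and their proportion is of the right order (Theorem 2). Theorem 3 determines, under range and monotonicity conditions, which bounds hold without exceptions. Theorem 4 identifies the best constant along a subsequence with the local minimax constant. Theorem 5 treats the tail constant and extreme quantiles. To our knowledge, no bounds of this kind were available for heavy tails.

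Section 2 contains the statements and section 3 the proofs.

## 2. Lower bounds

As in [6], [8], we pass to $Y=1/X$ and its distribution function (d.f.) $F(y)=\mathbf P(Y<y)$. Condition (1) then defines the class $\mathcal F(b)$ of [8]:

$$F(y)=c_Fy^{\alpha_F}\bigl(1+O(y^{b\alpha_F})\bigr)\qquad(y\downarrow0).$$

We measure the remainder by the *radius*

$$A_F=\sup_{y>0}\frac{|F(y)-W_F(y)|}{W_F(y)^{1+b}},\qquad W_F(y)=\min\{c_Fy^{\alpha_F},1\}.$$

It is finite on $\mathcal F(b)$ and invariant under the maps $Y\mapsto sY^t$, $s,t>0$.

An *estimator* is any sequence of statistics $\widehat\alpha_n(Y_1,\dots,Y_n)$, possibly randomized. Write

$$R_n(F)=\mathbf E_F^{1/2}(\widehat\alpha_n/\alpha_F-1)^2,\qquad I_m=\{2^m,\dots,2^{m+1}-1\}.$$

**THEOREM 1.** *Let $\alpha,c,A,\delta>0$, $0<p\le1/2$, and $L=\log(1/(rp))$. There is an $m_0$, depending only on these numbers and $b$, with the following property. For every estimator and every $S\subset\mathbb N$ there is a d.f. $F\in\mathcal F(b)$ with $A_F\le A$, $|\alpha_F-\alpha|\le\delta$, $|c_F-c|\le\delta$ such that, for every $m\ge m_0$, the inequality*

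$$R_n(F)\ge2^{-14}\,rp\,L^{r-1}(bA)^{r/b}\,n^{-r}\tag{3}$$

*fails for at most $p\,|S\cap I_m|$ values $n\in S\cap I_m$. The same holds for estimators of $a_F=1/\alpha_F$.*

The main case is $S=\mathbb N$. The choice $A=1/(b\alpha c^b)$ gives the normalization $\alpha^{-r/b}c^{-r}n^{-r}$ of (2). Since $\mathcal F(b)$ does not restrict the radius, a larger $A$ yields (2) with any prescribed constant. In particular, $S=\{n\}$ recovers the bound (2) for large $n$. For a given radius the factor $2^{-14}$ is crude; constants are the subject of Theorem 4.

With $S=\{2^m:m\ge0\}$ there are no exceptions. Hence, if the risk of an estimator is nonincreasing in $n$ at every distribution, then (3) holds for all $n\ge2^{m_0}$ with an extra factor $2^{-r}$. For general estimators, (3) is optimal in $n$, $A$, and $p$.

**THEOREM 2.** *There are a constant $C=C(b)$ and an estimator with the following property. For all $F\in\mathcal F(b)$, all positive $A\ge A_F$, and all $0<p\le1/2$, there are infinitely many $m$ for which at least $p|I_m|$ values $n\in I_m$ satisfy*

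$$R_n(F)\le Cp\,(\log(1/p))^{r-1}A^{r/b}n^{-r}.$$

For this estimator the set $\{n:R_n(F)\le\varepsilon n^{-r}\}$ has positive upper density, whatever $F\in\mathcal F(b)$ and $\varepsilon>0$ are.

We next ask which bounds hold without exceptions on an infinite set $S$. For $n\in S$ let

$$\psi_n=n^{-r}e^{-L_n},\qquad1\le L_n\le2\log n,\qquad D_n=(L_n/n)^r,$$

and put

$$\Sigma=\sup_{\ell>0}\ \sum_{n\in S:\ \psi_n\le\ell\le D_n}\frac{\psi_n}{D_n}.$$

**THEOREM 3.** (a) *Suppose that $\Sigma<\infty$ and that $\psi_n$ and $D_n$ are nonincreasing on $S$. For every $K>0$ and every estimator there is an $F\in\mathcal F(b)$ with $R_n(F)\ge K\psi_n$ for all large $n\in S$.*

(b) *If $\Sigma=\infty$, then some estimator satisfies $\liminf_{n\in S}R_n(F)/\psi_n=0$ for every $F\in\mathcal F(b)$.*

Taking $L_n=1$, we see that a fixed distribution can always force the order $n^{-r}$ for all large $n\in S$ if and only if $\sup_m|S\cap I_m|<\infty$.

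Now let $S$ consist of all large integers, and take

$$\psi_n=n^{-1-r}(\log n)^{r-1}.\tag{4}$$

Then $\psi_n/D_n\sim1/(n\log n)$. In the sum defining $\Sigma$, the ratio $\log n/\log(1/\ell)$ runs from $1/(1+r)+o(1)$ to $1/r+o(1)$ as $\ell\to0$. The sum tends to $\log(1+1/r)$, so (a) applies. If (4) is multiplied by $\min\{h_n,\log n\}$, where $h_n\to\infty$ arbitrarily slowly, then (b) applies. Thus (4) is the exact order that can be forced for all large $n$.

Define the local minimax constant

$$M(A)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ n^r\inf_{\widehat\alpha_n}\ \sup_{F\in\mathcal F_{A,\delta}}R_n(F),$$

where $\mathcal F_{A,\delta}=\{F:A_F\le A,\ |\alpha_F-1|\le\delta,\ |c_F-1|\le\delta\}$. By invariance, centring the neighbourhoods at any other point $(\alpha,c)$ gives the same constant.

**THEOREM 4.** *For every $A>0$,*

$$\min_{\{\widehat\alpha_n\}}\ \max_{F:\,A_F\le A}\ \limsup_{n\to\infty}n^rR_n(F)=M(A),\tag{5}$$

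*and $(2r/e)^r(ebA)^{r/b}\le M(A)<\infty$. Here (5) means that for every estimator some $F$ with $A_F\le A$ has upper limit at least $M(A)$, and that for some estimator all such $F$ have upper limit at most $M(A)$.*

We do not evaluate $M(A)$. The point of (5) is that every lower bound on it passes to a fixed distribution, along a subsequence, with no loss. The perturbed law in [8] has radius asymptotic to $1/(eb\alpha c^b)$. At equal radius, the explicit constant in Theorem 4 is therefore $2^{r/b}$ times that of (2).

**THEOREM 5.** *Let $K>0$, $0<p<1$, and $0<q_n=o(n^{-r/b})$. For any positive estimators $\widehat\alpha_n,\widehat c_n,\widehat y_n$ there is an $F\in\mathcal F(b)$ with the following property. For every large $m$ and all but at most $p|I_m|$ values $n\in I_m$, each of the inequalities*

$$\Bigl|\log\frac{\widehat\alpha_n}{\alpha_F}\Bigr|>\frac K{n^r},\qquad\Bigl|\log\frac{\widehat c_n}{c_F}\Bigr|>\frac{K\log n}{n^r},\qquad\Bigl|\log\frac{\widehat y_n}{F^{-1}(q_n)}\Bigr|>\frac K{n^r}\log\frac{n^{-r/b}}{q_n}$$

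*holds with $\mathbf P_F$-probability at least $1-p$.*

## 3. Proofs

We use the following form of Lemma 1 of [8]. If $F,G$ have densities $f,g$ and affinity $\rho=\int\sqrt{fg}$, then

$$\max\{R_n(F),R_n(G)\}\ge\frac{|\alpha_F-\alpha_G|}{\alpha_F+\alpha_G}\,\rho^n.\tag{6}$$

Indeed, integrate $|\alpha_F-\alpha_G|\le|\widehat\alpha_n-\alpha_F|+|\widehat\alpha_n-\alpha_G|$ against the geometric mean of the two sample densities and apply the Cauchy–Schwarz inequality. The fraction in (6) is unchanged when $\alpha$ is replaced by $1/\alpha$, so the proof of Theorem 1 covers both parameters. By Jensen's inequality $\rho\ge e^{-\mathrm{KL}/2}$, where $\mathrm{KL}$ is the Kullback–Leibler divergence.

The perturbation in [8], which follows the idea of [6], changes the exponent of a Pareto law at one point. We allow such a change at infinitely many points.

Fix $\alpha,c,B>0$ and an integer $j_0\ge1$ with $B2^{j_0}\ge1$. Let $\Omega$ be the set of binary sequences $\omega=(\omega_j)_{j>j_0}$, and put

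$$\theta=\theta(\omega)=\sum_j\omega_j2^{-j},\qquad z_j=b^{-1}\log(B2^j),\qquad\sigma_n=B^{r/b}n^{-r},$$

$$Q_\omega(x)=x+\sum_j\omega_j2^{-j}(x-z_j)_+\qquad(x\ge0).$$

Define $F_\omega$ as the d.f. of $Y$ when $-\log(cY^\alpha)=Q_\omega(\mathcal E)$ and $\mathcal E$ is standard exponential. Its tail index and tail constant are denoted by $\alpha_\omega$ and $c_\omega$.

For $j\ge j_0$, a *$j$-cell* is a set of sequences with prescribed digits up to position $j$. Its image under $\theta$ is a closed dyadic interval of length $2^{-j}$. Hence a set whose image has diameter less than $2^{-j}$ meets at most two $j$-cells.

**LEMMA 1.** (a) *With $\eta_\omega=\sum_j\omega_j2^{-j}z_j$,*

$$\alpha_\omega=\frac\alpha{1+\theta},\qquad\log c_\omega=\frac{\log c-\eta_\omega}{1+\theta}.\tag{7}$$

*As $j_0\to\infty$, $(\alpha_\omega,c_\omega)\to(\alpha,c)$ uniformly in $\omega$. For large $j_0$, every $F_\omega$ has radius at most $3B/b$.*

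(b) *If $\omega,\omega'$ lie in one $j$-cell, then $n\,\mathrm{KL}(F_\omega,F_{\omega'})\le\frac12(2^{-j}/\sigma_n)^{1/r}$.*

*Proof.* (a) We have $Q_\omega(x)=(1+\theta)x-\eta_\omega+H(x)$, where $H(x)=\sum_j\omega_j2^{-j}(z_j-x)_+\in[0,\eta_\omega]$. The numbers $x_j=b(z_j-x)$ are spaced by $\log2$, and $te^{-t}$ is unimodal on $t\ge0$. Therefore

$$H(x)\le\frac Bbe^{-bx}\sum_j(x_j)_+e^{-x_j}\le\frac Bbe^{-bx}\Bigl(\frac1{\log2}+\frac1e\Bigr)\le\frac{2B}be^{-bx}.$$

On the support, $F_\omega(y)=e^{-x}$, where $Q_\omega(x)=-\log(cy^\alpha)$. Thus $F_\omega(y)=we^{H(x)/(1+\theta)}$, where $w=c_\omega y^{\alpha_\omega}$ with the constants (7). It follows that

$$0\le F_\omega(y)/w-1\le e^{\eta_\omega}H(x)\le(2B/b)e^{(1+b)\eta_\omega}w^b.$$

To the right of the support, the ratio defining the radius is nonincreasing. Since $\theta$ and $\eta_\omega$ tend to zero uniformly as $j_0\to\infty$, (a) follows.

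(b) The hazard rates $h,\tilde h$ of $Q_\omega(\mathcal E)$ and $Q_{\omega'}(\mathcal E)$ agree below $Q_\omega(z_{j+1})$. Above that point their reciprocals lie in a common interval of length $d=2^{-j}$ within $[1,\infty)$. The function $\varphi(t)=t-1-\log t$ is at most $d^2/2$ on $[1/(1+d),1+d]$. If $f$ is the density of $Q_\omega(\mathcal E)$, then

$$\mathrm{KL}=\int f\,\varphi(\tilde h/h)\le\tfrac12d^2e^{-z_{j+1}}\le\tfrac12d^{1/r}B^{-1/b}.\qquad\blacksquare$$

**LEMMA 2.** *Let $0<\sigma\le\sigma_n$, $L\ge1$, $L^r\sigma\le2^{-j_0}$, and $0<6\psi e^{L/4}\le\sigma$. Let $u$ be the least integer with $2^{-u}\le L^r\sigma$, and let $v\ge u$ satisfy $2^{-v}\ge4\psi$. Then $E=\{\omega:R_n(F_\omega)\le\psi\}$ meets at most four $v$-cells in each $u$-cell.*

*Proof.* If $\omega,\omega'\in E$ share a $j$-cell, then (6), Lemma 1, and $\theta\le1/2$ give

$$|\theta(\omega)-\theta(\omega')|\le3\psi\exp\bigl(\tfrac14(2^{-j}/\sigma)^{1/r}\bigr).$$

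Choose $j\ge u$ with $\sigma/2<2^{-j}\le\sigma$. Within a $u$-cell, the image of $E$ has diameter at most $3\psi e^{L/4}<2^{-j}$, so $E$ meets at most two $j$-cells. Within each of those, the diameter is at most $3e^{1/4}\psi<2^{-v}$. ∎

Part (a) of the next lemma is a version of the one-sided local lemma of Peres and Schlag [10].

**LEMMA 3.** (a) *Let $u_i$ and $v_i$ be nondecreasing integer sequences with $j_0\le u_i<v_i$. Let $Z_i$ be a union of $v_i$-cells that occupies a proportion at most $w_i$ of each $u_i$-cell. If*

$$\sum_{i:\ u_i\le j<v_i}w_i\le\frac14\qquad\text{for all }j,\tag{8}$$

*then some $\omega$ belongs to no $Z_i$.*

(b) *Let $u_m=\lceil rm+\mathrm{const}\rceil\ge j_0$ for $m\ge m_0$, and let $s\ge1$ be an integer. Suppose that for these $m$ and all $n\in I_m$, a set $E_n$ meets at most $k$ of the $(u_m+s)$-cells in each $u_m$-cell. If $6ks2^{-s}\le rp$, then for any $S$ there is an $\omega$ such that*

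$$|\{n\in S\cap I_m:\omega\in E_n\}|\le p\,|S\cap I_m|\qquad(m\ge m_0).$$

*Proof.* (a) Let $G_j$ be the complement of $\bigcup_{v_i\le j}Z_i$; it is a union of $j$-cells. Let $g_j$ be its measure under fair coin tossing, so that $g_{j_0}=1$. Put $\beta_j=\sum_{v_i=j}w_i\le1/4$. We show by induction that $g_j\ge(1-2\beta_j)g_{j-1}$.

Suppose $v_i=j$. Any index $i'$ with $u_i<v_{i'}<j$ precedes $i$, so $u_{i'}\le u_i<v_{i'}$. By (8), $\sum_{u_i<l<j}\beta_l\le1/4$. The induction hypothesis then gives $g_{j-1}\ge g_{u_i}/2$. Since $G_{j-1}\subset G_{u_i}$,

$$g_{j-1}-g_j\le\sum_{v_i=j}w_ig_{u_i}\le2\beta_jg_{j-1}.$$

Thus the nested compact sets $G_j$ are nonempty and have a common point.

(b) Let $Z_m$ be the union of the $(u_m+s)$-cells that meet $E_n$ for more than $p|S\cap I_m|$ values $n\in S\cap I_m$. Each $u_m$-cell contains at most $k/p$ of them, so we may take $w_m=k2^{-s}/p$. For each $j$, at most $s/r+1\le3s/(2r)$ values of $m$ satisfy $u_m\le j<u_m+s$. Hence (8) holds. ∎

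*Proof of Theorem 1.* Take $B=bA/3$. By Lemma 1, for large $j_0$ all $F_\omega$ satisfy the conditions on $A_F,\alpha_F,c_F$. Choose the integer $s$ by

$$2^{-s}\le\frac{rp}{256L}<2^{1-s}.$$

Since $L>\log4$, we have $s\le9+2L\le9L$, and so $24s2^{-s}\le rp$.

For $n\in I_m$ put $\sigma=\sigma_{2^{m+1}}$ and $\psi=2^{-s-3}L^r\sigma$. Choose $m_0$ so that $L^r\sigma\le2^{-j_0}$ for $m\ge m_0$. Because $2^{-s}\le e^{-L}/(256L)$, we have $6\psi e^{L/4}\le\sigma$. Lemma 2 applies with $v=u+s$, and hence Lemma 3(b) applies with $k=4$.

We obtain an $\omega$ such that, outside the permitted exceptions,

$$R_n(F_\omega)>\psi>2^{-12}rpL^{r-1}\sigma.$$

Finally, $r/b=1-2r$ gives $\sigma\ge2^{-r}(bA/3)^{r/b}n^{-r}\ge(bA)^{r/b}n^{-r}/3$. This proves (3). ∎

The upper bounds come from rounding a preliminary estimator to a lattice, in the spirit of Hodges' superefficient estimator.

**LEMMA 4.** *There are constants $C_1,C_2\ge1$, depending only on $b$, with the following property. Let $A>0$. For $n$ in an infinite set, let $1\le\Lambda_n=O(\log n)$ and $\Delta_n=A^{r/b}(\Lambda_n/n)^r$, and let $\Gamma_n=o_n+P_n\mathbb Z$ be lattices with $C_1\Delta_n\le P_n\le1$. Then there is an estimator such that, for every $F$ with $A_F\le A$ and all large $n$ in the set,*

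$$R_n(F)\le C_2\bigl(\operatorname{dist}(\log\alpha_F,\Gamma_n)+\Delta_ne^{-\Lambda_n}\bigr)+n^{-3}.$$

*Proof.* We drop the index $n$. Let $k=\lceil\Lambda/\Delta^2\rceil=n^{2r+o(1)}$. For large $n$, $A(k/n)^b\le2^b\Delta$. Using the order statistics of the sample, put

$$\tilde\xi=\log\frac{\log2}{\log(Y_{2k:n}/Y_{k:n})},$$

truncated to $[-\log n,\log n]$ (cf. [4, (3.8)]). Let $\widehat\xi$ be a point of $\Gamma$ nearest to $\tilde\xi$, and set $\widehat\alpha_n=e^{\widehat\xi}$.

Write $Y_i=F^{-1}(U_i)$ with uniform $U_i$, and let $V=\max_{i\in\{k,2k\}}|nU_{i:n}/i-1|$. The Chernoff bounds for binomial variables give

$$\mathbf P(V\ge t)\le4e^{-kt^2/3}\qquad(0<t\le1/2).\tag{9}$$

Evaluating $F$ at the points where $W_F=u\exp(\pm2Au^b)$ shows that, for small $u$,

$$|\log c_F+\alpha_F\log F^{-1}(u)-\log u|\le2Au^b.\tag{10}$$

Hence, on $\{V\le1/10\}$, the quantity $\alpha_F\log(Y_{2k:n}/Y_{k:n})$ differs from $\log2$ by at most $3V+C(b)\Delta$. With $\xi=\log\alpha_F$, for large $n$ we get on this event

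$$|\tilde\xi-\xi|\le C_0(V+\Delta),\qquad C_0=C_0(b)\ge1.\tag{11}$$

Let $d=\operatorname{dist}(\xi,\Gamma)$. We always have $|\widehat\xi-\xi|\le d+2|\tilde\xi-\xi|$. If $|\tilde\xi-\xi|<P/4$, then $|\widehat\xi-\xi|$ equals $d$ when $d\le P/4$, and is at most $3d$ otherwise. Take $C_1=16C_0$. Then (11) yields

$$|\widehat\xi-\xi|\le3d+4C_0V\,\mathbf 1\{V\ge3\Delta\}\qquad\text{on }\{V\le1/10\}.$$

The right-hand side is bounded in terms of $b$, so $|\widehat\alpha_n/\alpha_F-1|$ is at most a constant multiple of it. Integrating (9) and using $k\Delta^2\ge\Lambda\ge1$ gives

$$\mathbf EV^2\mathbf 1\{3\Delta\le V\le1/10\}\le48\Delta^2e^{-3\Lambda}.$$

The event $\{V>1/10\}$ has probability at most $4e^{-k/300}$, and on it the relative error is $O(n)$. It contributes $o(n^{-6})$ to the MSE. ∎

The next lemma adapts the strip argument used for covering a square by smaller ones (cf. [7]).

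**LEMMA 5.** *Let finitely many pairs $(l_i,P_i)$ satisfy $0<l_i\le\ell$, $P_i/\ell\in\{1,2,4,\dots\}$, and $\sum l_i/P_i\ge4$. Then there are offsets $o_i$ such that every real number lies within $l_i$ of $o_i+P_i\mathbb Z$ for some $i$.*

*Proof.* Order the pairs by decreasing $l_i$. Split them into consecutive groups $1,\dots,t$, each with $1\le\sum\ell/P_i<2$, and a remainder with $\sum\ell/P_i<1$. Let $h_g$ be the least $l_i$ in group $g$. Then

$$4\le\sum l_i/P_i\le2(\ell+h_1+\dots+h_t)/\ell,$$

so the partial sums $H_g=h_1+\dots+h_g$ satisfy $H_t\ge\ell$.

Within each group we can choose residue classes $a_i$ modulo $P_i/\ell$ that cover $\mathbb Z$. To see this, proceed by increasing modulus. The uncovered set is a union of classes of the current modulus, and choosing one of them lowers its density by $\ell/P_i$.

For $i$ in group $g$, put $o_i=a_i\ell+H_{g-1}$, where $H_0=0$. The sets $[o_i,o_i+l_i]+P_i\mathbb Z$ of this group cover $[H_{g-1},H_g]+\ell\mathbb Z$. Together the groups cover $\mathbb R$. ∎

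In the next two proofs the estimator has countably many tasks. Each task needs infinitely many finite *batches* of sample sizes, and suitable batches exist arbitrarily far out. We choose all batches pairwise disjoint and define the estimator arbitrarily elsewhere.

*Proof of Theorem 2.* After changing $C$, it suffices to treat the tasks $(A,p)$ in which $A$ is an integer power of 2 and $p=2^{-i}$, $i\ge1$. Take $\Lambda_n=2i$ in Lemma 4, so that $e^{-\Lambda_n}\le p/i$.

A batch consists of $i$ consecutive late blocks $[N,2N)$. Let $\ell$ be the value of $\Delta_N$ for the last of them. Divide each block into $1/p$ groups of $pN$ sample sizes. All members of a group use one lattice. Its period $P\in[C_1\Delta_N,2C_1\Delta_N)$ is $\ell$ times a power of 2, and we assign to the group the length $l=4pP/i$.

The ratios $l/P$ sum to 4 over the batch. Moreover, $\Delta_N\le2^{i/2}\ell$, so $l\le8C_12^{-i/2}\ell\le\ell$ for $i\ge i_0(b)$. For such $i$ choose the offsets by Lemma 5. For $i<i_0(b)$ take any offsets, and note that $P\le C(b)l$.

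In either case every batch contains a group whose lattice is within $C(b)p\Delta_N/i$ of $\log\alpha_F$. If the batch is late enough, Lemma 4 gives $R_n(F)\le C(b)\,p\,i^{r-1}A^{r/b}n^{-r}$ for all $pN$ members of that group. ∎

*Proof of Theorem 3.* (a) Assume $K\ge1$. Take $B^{r/b}=2^g$, where $g$ is an integer with $2^g\ge16K$, and take $j_0$ as in Lemma 1. Consider those $n\in S$ for which $2^gD_n\le2^{-j_0}$. Let $u_n$ be the least integer with $2^{-u_n}\le2^gD_n$, and let $v_n$ be the greatest integer with $2^{-v_n}\ge4K\psi_n$. Both sequences are nondecreasing, and $u_n<v_n$.

Apply Lemma 2 with $\sigma=\sigma_n$, $L=L_n$, $\psi=K\psi_n$. The $v_n$-cells that meet $\{\omega:R_n(F_\omega)\le K\psi_n\}$ occupy a proportion at most

$$w_n=4\cdot2^{u_n-v_n}\le64K2^{-g}\psi_n/D_n$$

of each $u_n$-cell.

If $u_n\le j<v_n$, then $\psi_n\le2^{-j}$ and $2^{-j-g}\le D_n$. As $D_n>2\psi_n$, the interval $[\psi_n,D_n]$ contains one of the numbers $2^{-j},\dots,2^{-j-g}$. The sum in (8) is therefore at most $64K(g+1)2^{-g}\Sigma$. This is below $1/4$ for large $g$, and Lemma 3(a) supplies $F=F_\omega$.

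(b) The sets $S(\ell)=\{n\in S:\psi_n\le\ell\le D_n\}$ are finite, and they lie in one finite set when $\ell$ is bounded away from zero. So the sums defining $\Sigma$ are unbounded as $\ell\to0$. Also $\min S(\ell)\to\infty$, since $\psi_n\ge n^{-2-r}$.

For task $i=1,2,\dots$ take $A=i$ and $\Lambda_n=\lambda L_n$, where $\lambda\ge2$ satisfies $i^{r/b}\lambda^re^{2-\lambda}\le1/i$. Then

$$\Delta_n=i^{r/b}\lambda^rD_n,\qquad\Delta_ne^{-\Lambda_n}\le\psi_n/i.$$

For $n\in S(\ell)$ put $l_n=\psi_n/i$, and choose $P_n\in[C_1\Delta_n,2C_1\Delta_n)$ equal to $\ell$ times a power of 2. As batches, use late sets $S(\ell)$ for which $\sum l_n/P_n\ge4$.

By Lemmas 4 and 5, if $A_F\le i$, then every late batch contains an $n$ with $R_n(F)\le2C_2\psi_n/i+n^{-3}$. Since $n^{-3}=o(\psi_n)$ and $i$ can be arbitrarily large, (b) follows. ∎

*Proof of Theorem 4.* We begin with the lower bound in (5), which uses a gliding hump construction. Equip $\{F:A_F\le A\}$ with the metric

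$$d(F,G)=d_{\mathrm{TV}}(F,G)+|\log(\alpha_F/\alpha_G)|+|\log(c_F/c_G)|.$$

This space is complete, because the inequality $|F-W_F|\le AW_F^{1+b}$ passes to limits. Each $R_n$ is lower semicontinuous, as one sees by truncating the loss. Call $G$ *regular* if $A_G<A$ and $G=W_G<1$ on some interval $(0,y_1]$.

*Claim.* Let $G$ be regular and $M'<M(A)$. Every neighbourhood of $G$ contains, for arbitrarily large $n$, a regular $G'$ with $n^rR_n(G')>M'$.

Given the claim, start from a Pareto law and take $M_i\uparrow M(A)$. By semicontinuity we obtain nested closed balls with radii tending to zero, and integers $n_i\uparrow\infty$, such that $n_i^rR_{n_i}>M_i$ on the $i$th ball. Their common point is the required $F$.

To prove the claim, choose $\lambda\in(0,1)$ with $\lambda^{2r}M(A)>M'$. Take a small $y_0<y_1$, and put $t=G(y_0)$ and $\pi=\lambda(1-t)/(1-\lambda t)$. Let $\mathcal N$ consist of all $F$ with $A_F\le A$ and

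$$\Bigl|\frac{c_Fy^{\alpha_F}}{\lambda c_Gy^{\alpha_G}}-1\Bigr|\le t^{1+b}\qquad\text{whenever }t\le c_Gy^{\alpha_G}\le2.$$

The last condition holds for all $(\alpha_F,c_F)$ in a neighbourhood of $(\alpha_G,\lambda c_G)$.

Transform a sample from $F\in\mathcal N$ as follows. Keep the observations below $y_0$. Replace each other observation, with probability $\pi$, by an independent draw from $G$ conditioned on $[y_0,\infty)$, and otherwise discard it. This procedure does not depend on $F$. An observation survives with probability

$$\lambda_F=\pi+(1-\pi)F(y_0)=\lambda+O(t^{1+b}).$$

Given their number, the survivors are independent with a common d.f. $F^*$. It equals $F/\lambda_F$ on $(0,y_0]$ and has the same conditional law as $G$ on $[y_0,\infty)$.

The following estimates are uniform over $\mathcal N$ as $t\to0$. For $y\le y_0$,

$$|F^*-W_{F^*}|\le A\lambda_F^bW_{F^*}^{1+b}.$$

For $y\ge y_0$ we have $W_{F^*}=W_G(1+O(t^{1+b}))$ and $|F^*-G|\le|F^*(y_0)-t|$. Hence

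$$|F^*-W_{F^*}|\le|G-W_G|+(A\lambda^b+o(1))t^{1+b}+O(t^{1+b}W_G).$$

Divide by $W_G^{1+b}$. The last term becomes $O(t)$. On $[y_0,y_1]$ the first term vanishes, and beyond $y_1$ the second becomes $o(1)$. Thus

$$A_{F^*}\le\max\{A\lambda^b,A_G\}+o(1)<A,\qquad d(F^*,G)\to0.$$

Fix a small $t$. Estimate $\alpha_F=\alpha_{F^*}$ from $n$ observations by applying $\widehat\alpha_{n'}$ to the first $n'=\lfloor\lambda^2n\rfloor$ survivors. If there are too few, which has exponentially small probability, use $\alpha_G$. The relative MSE of this estimator is at most $R_{n'}^2(F^*)+o(n^{-1})$, uniformly over $\mathcal N$. By the definition of $M(A)$, there are arbitrarily large $n'$ and $F\in\mathcal N$ with $(n')^rR_{n'}(F^*)>M'$.

Finally, replace $F^*$ by $W_{F^*}$ on $(0,y_2]$ and by $\max\{F^*,W_{F^*}(y_2)\}$ beyond $y_2$. This does not increase the radius, and the resulting regular d.f. tends to $F^*$ in the metric $d$ as $y_2\downarrow0$. Semicontinuity proves the claim. Together with Lemma 4 for $\Lambda_n=1$ and $P_n=C_1\Delta_n$, the lower bound just proved also shows that $M(A)<\infty$.

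For the upper bound in (5), a diagonal argument gives $\delta_n\to0$ with $\delta_n\ge1/\log n$, and estimators $T_n\in[1/2,2]$ whose maximal risk on $\mathcal F_{A,\delta_n}$ is at most $(M(A)+o(1))n^{-r}$.

From the first $m=\lfloor n/\log n\rfloor$ observations compute $\tilde\alpha=e^{\tilde\xi}$ as in Lemma 4 with $\Lambda=1$, and put $\tilde c=(k/m)Y_{k:m}^{-\tilde\alpha}$. Fix $F$ with $A_F\le A$. By (9), $V\le\log^{-3}n$ outside an event of probability $o(n^{-3})$. In that case (10) and (11) give $\tilde\alpha=\alpha_F+O(\log^{-3}n)$ and $\tilde c=c_F+O(\log^{-2}n)$. The conditional d.f. of the variables $\tilde cY_i^{\tilde\alpha}$, $i>m$, then belongs to $\mathcal F_{A,\delta_{n-m}}$.

Apply $T_{n-m}$ to these variables and multiply the result by $\tilde\alpha$. On the exceptional event the relative error is $O(n)$, which adds $o(n^{-1})$ to the MSE. Hence $\limsup n^rR_n(F)\le M(A)$.

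It remains to bound $M(A)$ from below. Symmetrize the pair of [8] by taking $F_\pm(y)=y\min\{1,y/h\}^{\pm\gamma}$ on $(0,1]$, where $0<A'<A$ and

$$\gamma=(2r/n)^r(ebA')^{r/b},\qquad h^b=\gamma/(ebA').$$

The parameters of $F_\pm$ tend to $(1,1)$, and their radii are at most

$$(1+o(1))\sup_{y\ge h}\gamma y^{-b}\log(y/h)=A'+o(1).$$

Their affinity is $1-h(1-\sqrt{1-\gamma^2})=1-(r+o(1))/n$. By (6), the larger of the two risks is at least $\gamma e^{-r}(1+o(1))$. Let $A'\uparrow A$. ∎

*Proof of Theorem 5.* Use the family $F_\omega$ with $\alpha=c=1$. Choose an integer $s\ge1$ with $72s2^{-s}\le rp^2$. For $N=2^m$, let $u=u_m$ be the least integer with $2^{-u}\le p^{2r}\sigma_{2N}$. Put $\kappa_0=2r/(3b)$ and $h=3KN^{-r}/\kappa_0$. Choose $B$ so large that $2^{-u-s}>2h$ for all $m$, and then choose $j_0$ as in Lemma 1.

Let $m$ be large and $n\in I_m$. Fix a $u$-cell, and let $\omega^0$ be its element with zero digits after position $u$. For $\omega$ in the cell put $\tau=\theta(\omega)-\theta(\omega^0)$. Since $\sum_{j>u}2^{-j}(z_j-z_u)=O(2^{-u})$,

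$$\eta_\omega-\eta_{\omega^0}=z_u\tau+O(2^{-u}),$$

$$Q_\omega(x)-Q_{\omega^0}(x)=(x-z_u)\tau+O(2^{-u})\qquad(x\ge z_u).$$

Here $z_u=(r/b)\log n+O(1)$ and $\log F_\omega^{-1}(q_n)=-Q_\omega(-\log q_n)$.

Let $g_\omega$ be one of the three targets. Let $\nu_n$ be $1$, $\log n$, or $\log(n^{-r/b}/q_n)$, respectively; the last two tend to infinity. By (7) and the expansions above, uniformly over cells,

$$(\log g_\omega-\log g_{\omega^0})/\nu_n=-\kappa\tau+o(N^{-r}),$$

where $\kappa\ge\kappa_0$ is constant on the cell. Consequently, for large $m$, the events

$$J_\omega=\{|\log(\widehat g_n/g_\omega)|\le K\nu_nn^{-r}\}$$

are disjoint for any two points of the cell whose $\theta$-values differ by at least $h$.

By Lemma 1(b) and Pinsker's inequality, $\mathbf P_\omega(J_\omega)>p$ implies $\mathbf P_{\omega^0}(J_\omega)>p/2$. So there are at most $2/p$ such points with pairwise distances at least $h$. The $\theta$-values of all such points are therefore covered by at most $2/p$ intervals of length $2h$.

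Let $E_n$ be the set of $\omega$ for which $\mathbf P_\omega(J_\omega)>p$ for at least one of the three targets. It meets at most $12/p$ of the $(u+s)$-cells in each $u$-cell. Lemma 3(b) with $k=12/p$ and $S=\mathbb N$ gives the required $F=F_\omega$. ∎

## REFERENCES

[1] A. Antos and G. Lugosi, *Strong minimax lower bounds for learning*, Machine Learning, 30 (1998), pp. 31–56.

[2] S. Boucheron and M. Thomas, *Tail index estimation, concentration and adaptivity*, Electron. J. Statist., 9 (2015), pp. 2751–2792.

[3] L. D. Brown, M. G. Low, and L. H. Zhao, *Superefficiency in nonparametric function estimation*, Ann. Statist., 25 (1997), pp. 2607–2625.

[4] A. Carpentier and A. K. H. Kim, *Adaptive and minimax optimal estimation of the tail coefficient*, Statist. Sinica, 25 (2015), pp. 1133–1144; arXiv:1309.2585.

[5] H. Drees, *Minimax risk bounds in extreme value theory*, Ann. Statist., 29 (2001), pp. 266–294.

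[6] P. Hall and A. H. Welsh, *Best attainable rates of convergence for estimates of parameters of regular variation*, Ann. Statist., 12 (1984), pp. 1079–1084.

[7] J. W. Moon and L. Moser, *Some packing and covering theorems*, Colloq. Math., 17 (1967), pp. 103–110.

[8] S. Y. Novak, *On the accuracy of inference on heavy-tailed distributions*, Theory Probab. Appl., 58 (2013), pp. 509–518.

[9] S. Y. Novak, *Lower bounds to the accuracy of inference on heavy tails*, Bernoulli, 20 (2014), pp. 979–989.

[10] Y. Peres and W. Schlag, *Two Erdős problems on lacunary sequences: Chromatic number and Diophantine approximation*, Bull. London Math. Soc., 42 (2010), pp. 295–300.

[11] Z. Zhou, *Honest confidence sets for the tail index under second-order bias of unknown exponent*, preprint, arXiv:2612.08077, 2026.
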